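# Squeezing Without an Oracle: A Sharp Markovian Analysis of Forgetting in RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) tends to forget rare but correct chains of thought (CoTs). Bu et al. (2025) model this squeezing effect on a tree-structured Markov chain with depth $L$ and branching $M$. Given an expected-gradient oracle with step size $\eta$ and $O(M)$ hard CoTs, they state that hard CoTs fall below probability $\epsilon$, on the time scale $\eta^{-1}L^2M^L\log(ML/\epsilon)$. We prove a squeezing theorem for sampled REINFORCE, RAFT and GRPO, with no gradient or advantage oracle and with up to $O(M^2)$ hard CoTs. The policy collapses onto one random easy CoT, and we bound the collapse time from both sides. For REINFORCE at fixed depth in the original regime, it is $\Theta(\eta^{-1}(M^{L-1}+\epsilon^{-1}))$ in probability. A hard CoT that leaves the winning CoT $k$ times decays as $t^{-k}$. These results cover $\exp(M^{1/20})$ iterations, and the time bounds hold without this limit when there is a single dominant easy CoT. Finally, we show that the oracle statement is false in general: exact gradient ascent can converge to a hard CoT, on a chain where every one of the sampled algorithms suppresses it.

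## 1 Introduction

RLVR often raises pass@1 while reducing the range of problems that a model solves in many attempts (Yue et al., 2025). Building on Kim et al. (2025), Bu et al. (2025) explain this through a Tree-structured Markov Chain (TMC). Easy CoTs use only likely transitions, and hard CoTs use at least one sparse transition. Their main result, Theorem 3.1, asserts that finetuning with expected gradients removes every hard CoT. Practical algorithms see only a few rollouts with binary rewards, which leads to our question:

*Does RLVR forget hard CoTs when it is run on samples, and exactly how fast?*

The answer rests on three phenomena.

**Phenomenon 1: Hard CoTs Can Borrow Progress.** CoTs share states and edges. A hard CoT that joins the best-trained parts of two easy CoTs can grow faster than either. Comparing advantages at a single branching state does not rule this out.

**Phenomenon 2: Sampling Breaks Ties.** Early successes are rare, and each reinforces one path. This noise selects a winner before a hard CoT can borrow much.

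**Phenomenon 3: Forgetting Is Polynomial.** Once the winner dominates, each departure from it costs a factor of order $1/t$.

Together they give the following picture:

*Sampled RLVR commits to one easy CoT and then forgets all the others, easy or hard, at a power-law rate.*

**Our Contributions.**

- Sec. 2 describes the model and a class of sampled updates that includes GRPO with its actual group normalization.
- Sec. 3 proves squeezing with matching upper and lower bounds on the time. The limit on the number of hard CoTs is replaced by a condition on their share of the base reward. We also determine the decay of each hard CoT.
- Sec. 4 gives a counterexample to the expected-gradient statement.

App. A discusses related work, and Apps. B–D contain the proofs.

**Remark on Scope.** We treat a tabular softmax model and one question state, which may have many instances. Sec. 4 explains why several questions require an extra assumption.

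## 2 Tree-structured Reasoning with Sampled Rewards

### 2.1 CoTs as Paths of a Markov Chain

Let $P$ be a transition kernel on finite layers $S_1,\dots,S_L$, and put $H=L-1\ge2$. Paths may merge. Fix a question $q\in S_1$ and an answer $a^*\in S_L$. A *CoT* is a path $o=(o_1,\dots,o_L)$ from $q$ with positive probability. We identify it with its set of $H$ edges. For a set $F$ of edges, $P(F)$ is the product of their transition probabilities.

**Definition 2.1 (TMC task).** The *valid* CoTs end at $a^*$ and are divided into an easy set $\mathcal E$ and a hard set $\mathcal H$. An *instance* is a random set $\mathcal C\subseteq\mathcal E\cup\mathcal H$ of *correct* CoTs. Write $p_o=\Pr(o\in\mathcal C)$. For a constant $\kappa\ge1$:

1. Every edge has $P(e)\le\kappa/M$, and every edge of an easy CoT has $P(e)\ge1/(\kappa M)$.
2. The number $n=|\mathcal E|$ satisfies $1\le n\le\kappa$. Every hard CoT has an edge that lies on no easy CoT.
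3. Every $o\in\mathcal E$ has $p_o\ge P(o)$.

No independence is assumed within an instance. The base reward from easy CoTs, and the relative reward from hard CoTs, are

$$J=\sum_{o\in\mathcal E}p_oP(o),\qquad \rho=\frac1J\sum_{o\in\mathcal H}p_oP(o).$$

For $o\in\mathcal E$, put $\nu(o)=p_oP(o)/J$.

**The Original Regime.** Bu et al. take $p_o=P(o)/\sum_{o'\text{ valid}}P(o')$, with sparse edges of probability $o(M^{-2})$. For fixed $L$, easy CoTs then have probability $\Theta(M^{-H})$ and hard CoTs have probability $o(M^{-H-1})$. Hence

$$\rho=|\mathcal H|\cdot o(M^{-2}).\tag{1}$$

Their further assumption $|\mathcal H|=O(M)$ gives $J=\Theta(M^{-H})$ and $p_o=\Theta(1)$ on $\mathcal E$.

### 2.2 Base Model and Sampled Updates

The policy $\pi_\theta$ has one logit per edge and takes a softmax at each state. It starts from $\theta_e=\log P(e)$, and $\pi_t$ denotes the policy after $t$ iterations.

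Each iteration draws a fresh instance and $G$ independent rollouts $o^1,\dots,o^G\sim\pi_t$. If $R$ of them are correct, the update is

$$\theta\leftarrow\theta+\frac\eta G\sum_{i=1}^G A_i\nabla\log\pi_\theta(o^i),\qquad A_i=\begin{cases}A_R^+,&o^i\in\mathcal C,\\-A_R^-,&o^i\notin\mathcal C.\end{cases}$$

**Definition 2.2 (Admissible rule).** A rule is admissible if $A_R^\pm\ge0$ and

$$(G-R)A_R^-\le RA_R^+\le G\quad(0\le R\le G),\qquad g_R:=A_{R+1}^++A_R^-\ge\tfrac12\quad(0\le R<G).$$

The following rules are admissible, with $G\ge2$ in the last two rows.

| Rule | $A_R^+$ | $A_R^-$ | $g_0$ | $g_{G-1}$ |
|---|---|---|---|---|
| REINFORCE | $1$ | $0$ | $1$ | $1$ |
| RAFT (mean over accepted rollouts) | $G/R$ | $0$ | $G$ | $1$ |
| PPO with group-mean baseline | $1-R/G$ | $R/G$ | $1-1/G$ | $1-1/G$ |
| GRPO | $\sqrt{(G-R)/R}$ | $\sqrt{R/(G-R)}$ | $\sqrt{G-1}$ | $\sqrt{G-1}$ |

There is no KL term. Each batch is used for one on-policy step, so clipping is inactive.

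Throughout, $M\to\infty$, $\eta\le1$, and $L$, $G$ and $1/\eta$ are $M^{o(1)}$. All statements hold for sufficiently large $M$, and $C$ denotes an absolute constant.

## 3 Simplicity Bias of Sampled RLVR: Sharp Time and Forgetting Law

Define

$$\alpha=\frac{\eta g_0}{G},\quad T_0=\frac1{GJ(1-e^{-\alpha H})},\quad \delta_M=\frac{\rho}{(1-e^{-\alpha})^{n}}+M^{-1/25},\quad T_{\max}=e^{M^{1/20}}.$$

**Theorem 3.1 (Sharp Squeezing Without an Oracle).** Run any admissible rule on a TMC task. There is a random easy CoT $w$ with the following property. Put

$$\gamma=\eta g_{G-1}p_w,\qquad T(\epsilon)=T_0+\frac{H}{\gamma\epsilon}.$$

For every $\epsilon\in(0,1/4]$ and $\lambda\ge1$, with probability at least $1-\delta_M-Cn/\lambda$:

1. **Squeezing.** $\pi_t(w)\ge1-\epsilon$ for all $\lambda T(\epsilon)\le t\le T_{\max}$. In particular, all hard CoTs together have probability at most $\epsilon$.
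2. **Matching lower bound.** $\pi_t(\mathcal E)<1-\epsilon$ for all $t\le\min\{T(\epsilon)/\lambda,T_{\max}\}$.

If $n=1$ and $G^2\max_{h\in\mathcal H}p_h=o(p_w)$, both statements hold with $T_{\max}=\infty$.

In the original regime, $\delta_M\to0$ and

$$T(\epsilon)=\Theta\!\left(\frac{M^{L-1}}{\eta g_0}+\frac1{\eta g_{G-1}\epsilon}\right).$$

For $\epsilon\ge M^{-(L-1)}$, this is smaller than the time scale of Bu et al. by a factor of at least order $M\log M$. For smaller $\epsilon$, the lower bound shows that the sampled algorithms depend linearly on $1/\epsilon$. The condition for $T_{\max}=\infty$ is automatic in this regime when $n=1$. By (1), for fixed $L,G,\eta$ we still have $\delta_M\to0$ with $O(M^2)$ hard CoTs. These may carry far more base probability than the easy CoTs do.

***Sketch of Proof.*** While all transitions are unlikely, a success on $o'$ multiplies the probability of $o$ by about $e^{\alpha|o\cap o'|}$. The early successes therefore form an urn with interacting colours. The next proposition controls this urn for every pattern of overlaps, including exact ties.

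**Proposition 3.2 (Fast Selection Among Overlapping CoTs).** For $N\in\mathbb N^{\mathcal E}$, put

$$\langle N,o\rangle=\sum_{o'\in\mathcal E}N_{o'}|o\cap o'|,\qquad Z(N)=\sum_{o\in\mathcal E}\nu(o)e^{\alpha\langle N,o\rangle}.$$

Start from $N^0=0$. From state $N$, add one to coordinate $o$ with probability $\nu_N(o)=\nu(o)e^{\alpha\langle N,o\rangle}/Z(N)$. Then

$$\mathbb E\frac{e^{\alpha Hj}}{Z(N^j)}\le\binom{j+n-1}{n-1},\qquad \sum_{j\ge0}\mathbb E\frac1{Z(N^j)}\le\frac n{1-e^{-\alpha H}}.$$

After $j$ successes, the easy reward has thus grown by $e^{\alpha Hj}$, up to a polynomial in $j$. A hard CoT grows by at most $e^{\alpha(H-1)j}$. The first bound also forces most successes onto a single CoT $w$. From then on, the probability of $w$ increases monotonically as long as no other CoT is rewarded. We bound the chance of such a reward by the growth of the logits of $w$, and obtain both time bounds from drift inequalities.

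The same analysis describes each hard CoT. Let $\mathrm{Dep}(o)=\{l:o_l=w_l,\ o_{l+1}\ne w_{l+1}\}$ be the set of layers where $o$ departs from $w$.

**Theorem 3.3 (Forgetting Law).** Fix $h\in\mathcal H$ and let $k=|\mathrm{Dep}(h)|$. There is a random $\Gamma_h\ge1$, not depending on $t$, with $\mathbb E\Gamma_h=M^{o(1)}$ and with $\Gamma_h=1$ if $n=1$, for which the following holds. For every $\lambda\ge1$ and integer $t\in[\lambda T_0,T_{\max}]$, with probability at least $1-\delta_M-Cn/\lambda$,

$$\frac12\left(\frac1{\lambda\gamma t}\right)^k\le\frac{\pi_t(h)}{\Gamma_h\,P(h\setminus w)}\le2\left(\frac\lambda{\gamma t}\right)^k.$$

**Corollary 3.4 (Pass@K Collapses to One Random CoT).** On the event of Theorem 3.1(1), pass@K is at most $p_w+K\epsilon$ at all the stated times. Moreover, every $o\in\mathcal E$ satisfies

$$\Pr(w=o)\ge\prod_{j\ge0}\left(1+\frac{e^{-\alpha j}}{\nu(o)}\right)^{-1}-\delta_M.$$

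So the other easy CoTs are lost as well, and the winner need not be the most accurate one.

## 4 Exact-Gradient RLVR: Failure of Squeezing

Expected-gradient REINFORCE is gradient ascent on $\sum_op_o\pi_\theta(o)$.

**Theorem 4.1 (The Oracle Can Select a Hard CoT).** For all large $M$, there is a task in the original regime with $L=226$, four easy CoTs and one hard CoT $h$, with the following property. For every $\eta\in(0,1]$, expected-gradient REINFORCE satisfies

$$\pi_t(h)\ge M^{-246}\quad(t\ge0),\qquad \pi_t(h)\ge1-\frac{M^{260}}{\eta t}\quad(t\ge1).$$

***Sketch of Proof.*** The easy CoTs form two tied pairs. One pair shares an early trunk and the other shares a late trunk. The hard CoT uses both trunks, whereas each easy CoT uses one trunk and one slowly trained branch. Exact gradients preserve the tie, and the hard CoT overtakes all four.

This contradicts the full version of Theorem 3.1 of Bu et al., which allows any $O(M)$ number of hard CoTs. The example has $\rho=M^{-12}/4$, so our Theorem 3.1 applies to it. At the same polynomial times, the oracle gives $h$ probability $1-o(1)$, while each sampled rule gives it probability $o(1)$ with high probability.

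**Several Questions.** If different questions reach disjoint sets of states, Theorem 3.1 applies to each, with $t$ counting that question's iterations. Some restriction is necessary. Suppose two questions each have one easy CoT, and these meet at a state before ending at different answers. Under any Markov policy their probabilities sum to at most one, so they cannot both approach one.

## 5 Conclusion, Limitations, and Future Work

Sampled RLVR on a TMC selects one easy CoT in time of order $T_0$, and then forgets each hard CoT at a rate set by its number of departures. The expected dynamics can reach the opposite outcome.

We do not cover PPO with a critic, several updates per batch, or shared neural parameters. For $n\ge2$, the theorems stop at $T_{\max}$. Some limit is needed for a statement about a fixed $w$. By Corollary 3.4, $w$ can be suboptimal, while on a tree REINFORCE eventually converges to an optimal policy (Robertson et al., 2025). Describing these very late switches remains open.

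## A Additional Related Work

**Squeezing and Diversity Collapse.** The TMC model and the easy/hard distinction are due to Bu et al. (2025). Huang et al. (2026) prove concentration on one strategy within the first $1/\eta$ steps, under scale conditions on the learning rate and trajectory length. Our theorems identify the winner as easy, give a matching lower bound, and determine the decay of individual hard CoTs.

**Rates of Policy Gradient.** The $1/t$ rate of exact softmax policy gradient is due to Mei et al. (2020). Mei et al. (2021) study how on-policy sampling causes early commitment. Robertson et al. (2025) prove that REINFORCE converges to optimal policies in finite-horizon MDPs with any constant step size. A TMC task need not be an MDP on the policy's states, since paths merge and the reward depends on the whole path. The cost of finding a rare rewarded sequence is studied by Liu et al. (2026) for trees with one correct path, and by Mousavi-Hosseini and Erdogdu (2026) for autoregressive post-training. Our $T_0$ measures this cost when several overlapping paths compete. The weight $\omega$ in Lemma C.1 is the reweighting described by Davis and Recht (2025).

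**Reinforced Urns.** Fixation in strongly reinforced urns goes back to Rubin's construction (Davis, 1990). Costa et al. (2017) and Menshikov and Shcherbakov (2019) prove almost-sure localisation for log-linear interactions on graphs. Proposition 3.2 is a finite-time estimate for a process of this type. Our proofs do not rely on these results.

## B Details and Proofs of the Selection Phase

### B.1 Proof of Proposition 3.2

We claim that, whenever $N$ has total count $j$,

$$\Pr(N^j=N)\le e^{-\alpha Hj}Z(N).$$

This holds for $j=0$. Since $\langle N-\mathbf 1_o,o\rangle=\langle N,o\rangle-H$, induction gives

$$\Pr(N^{j+1}=N)=\sum_{o:N_o\ge1}\frac{\Pr(N^j=N-\mathbf 1_o)}{Z(N-\mathbf 1_o)}\,\nu(o)e^{\alpha\langle N,o\rangle-\alpha H}\le e^{-\alpha H(j+1)}Z(N).$$

Divide the claim by $Z(N)$ and sum over the $\binom{j+n-1}{n-1}$ possible vectors. This proves the first bound.

For the second, put $c=e^{\alpha H}-1$. Drawing $o$ multiplies $Z$ by at least $1+c\nu_N(o)$. By concavity,

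$$\mathbb E\left[\frac{Z(N^j)}{Z(N^{j+1})}\,\middle|\,N^j=N\right]\le\sum_o\frac{\nu_N(o)}{1+c\nu_N(o)}\le\frac1{1+c/n}.$$

The sum over $j$ is therefore at most $1+n/c\le n/(1-e^{-\alpha H})$. ∎

### B.2 Coupling Finetuning to the Urn

We may assume $\rho\le1$, since otherwise $\delta_M>1$. The *weight* of rollout $i$ is $\eta|A_i|/G$. By admissibility, the total weights $c^+$ of correct rollouts and $c^-$ of incorrect rollouts satisfy $c^-\le c^+\le1$. For an edge $e$ leaving a state $s$,

$$\partial_e\log\pi(o)=\mathbf 1[e\in o]-\mathbf 1[o\text{ visits }s]\,\pi(e).\tag{2}$$

Call an iteration *active* if $R\ge1$. Other iterations do not change $\theta$, because $A_0^-=0$. Since $\eta/(2G)\le\alpha\le1$, the number

$$m=\left\lceil\frac{\log M}{2\alpha}\right\rceil$$

is $M^{o(1)}$, and $\sqrt M\le e^{\alpha m}\le e\sqrt M$. Let $\tau_1$ be the time just after the $m$-th active iteration. **Define $w$ to be the easy CoT rewarded most often up to $\tau_1$**, with ties broken arbitrarily. Fix $h\in\mathcal H$. If $\mathcal H$ is empty, ignore the references to $h$.

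**Lemma B.1.** There is an event $\Omega_1$, determined by the history up to $\tau_1$ and auxiliary coupling randomness, such that

$$\Pr(\Omega_1^c)\le\rho(1-e^{-\alpha})^{-n}+M^{-1/20+o(1)}$$

and the following hold.

1. $\mathbb E[\tau_1;\Omega_1]\le2nT_0$, and $\Pr(\Omega_1,\ \tau_1\le xT_0)\le12x$ for $x>0$. On $\Omega_1$, $\pi_t(\mathcal E)\le M^{-2/5}$ for all $t\le\tau_1$.
2. On $\Omega_1$, the policy $\pi=\pi_{\tau_1}$ satisfies
$$\pi(e)\le2\kappa M^{-19/20}\ \ (e\notin w),\qquad M^{-1}\le\pi(e)\le M^{-2/5}\ \ (e\in w),$$
$$\sum_{o\ne w}p_o\pi(o)\le4M^{-2/5}p_w\pi(w),\qquad p_w\pi(w)\ge\tfrac12JM^{19/20}.$$
3. On $\Omega_1$, $\pi_{\tau_1}(h\setminus w)=(1+o(1))\Gamma_hP(h\setminus w)$, where $\Gamma_h\ge1$, $\mathbb E\Gamma_h=M^{o(1)}$, and $\Gamma_h=1$ if $n=1$.

*Proof.* Call an active iteration *clean* if exactly one rollout is correct, this rollout is easy, and no other rollout ends at $a^*$ or uses an edge of $h$ or of an easy CoT. The correct rollout then has weight $\alpha$.

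**Step 1: the policy after clean iterations.** Suppose the first $j\le m$ active iterations are clean, with success counts $N$. Let $N(e)$ count their successes through $e$. Let $d(e)$ be the total weight of their incorrect rollouts through $e$. We show by induction that

$$\pi(e)=P(e)\exp\big(\alpha N(e)-d(e)+O(M^{-2/5}\log M)\big)\le M^{-2/5}.\tag{3}$$

By (2) and the bound at earlier times, $\theta_e-\log P(e)$ differs from $\alpha N(e)-d(e)$ by at most $2\alpha mM^{-2/5}$. Over the edges leaving any state, both $\sum\alpha N(e)$ and $\sum d(e)$ are at most $\alpha m$. Hence

$$1-\frac{\kappa\alpha m}M\le\sum_eP(e)e^{\alpha N(e)-d(e)}\le1+\frac{\kappa e^{\alpha m}}M.$$

This proves the equality in (3). It also gives $\pi(e)\le3\kappa M^{-1/2}$, which closes the induction.

Put $\zeta=M^{-1/3}$. By (3), every CoT has $\pi(o)\le(1+\zeta)P(o)e^{\alpha\langle N,o\rangle}$. Easy CoTs also satisfy the reverse bound with $1-\zeta$, because $d$ vanishes on their edges. A hard CoT has $\langle N,o\rangle\le(H-1)j$. So the success probability of one rollout is

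$$v:=\sum_op_o\pi(o)\le(1+\zeta)J\big(Z(N)+\rho e^{\alpha(H-1)j}\big).\tag{4}$$

**Step 2: coupling.** By (3), a rollout ends at $a^*$ with probability at most $M^{-2/5}$, and uses any given edge with at most the same probability. For $o\in\mathcal E$, an iteration is therefore clean with success $o$ with probability at least $(1-\zeta)Gp_o\pi(o)$. It is active with probability at most $Gv$. Thus the next active iteration is clean with success $o$ with probability at least

$$\nu_N(o)\left(1-3\zeta-\frac{\rho e^{\alpha(H-1)j}}{Z(N)}\right).$$

Couple each active iteration maximally with the next draw of the urn, until they disagree. By Proposition 3.2, a disagreement among the first $m$ draws has probability at most

$$3\zeta m+\rho\sum_{j\ge0}\binom{j+n-1}{n-1}e^{-\alpha j}=3\zeta m+\rho(1-e^{-\alpha})^{-n}.$$

The variable $Y=ne^{\alpha Hm}/Z(N^m)$ has mean $M^{o(1)}$ by the same proposition. Let $\Omega_1$ be the event that all $m$ draws agree and $Y\le M^{1/20}$. Markov's inequality gives the stated probability.

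**Step 3: time.** After $j$ agreeing draws, an iteration is active with probability at least $GJZ(N^j)/2$. Summing the mean waiting times with Proposition 3.2 gives $\mathbb E[\tau_1;\Omega_1]\le2nT_0$.

Put $j_0=\lceil1/(\alpha H)\rceil\le m$. After $j<j_0$ agreeing draws, (4) bounds the probability of an active iteration by $6GJ$. The expected number of such active iterations by time $t$ is at most $6GJt$. Hence $\Pr(\Omega_1,\tau_1\le t)\le6GJt/j_0$. Since $T_0\le2j_0/(GJ)$, this gives the second bound in item 1. The last claim in item 1 follows from (3).

**Step 4: the winner.** Work on $\Omega_1$ and write $N=N^m$. Let $w'$ give the largest summand of $Z(N)$, and put

$$D=\alpha\sum_{e\notin w'}N(e)=\alpha(Hm-\langle N,w'\rangle).$$

Then $e^D/\nu(w')\le Y\le M^{1/20}$. At most $D/\alpha\le m/10$ draws differ from $w'$, so $w'=w$.

We have $\alpha N(e)\le D$ off $w$ and $\alpha N(e)\ge\alpha m-D$ on $w$. With (3), these give the edge bounds in item 2. For $o\ne w$,

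$$\alpha(\langle N,o\rangle-\langle N,w\rangle)\le2D-\alpha m.$$

Consequently

$$\frac{\sum_{o\ne w}p_o\pi(o)}{p_w\pi(w)}\le\frac{2(1+\rho)e^{2D}}{\nu(w)\sqrt M}\le4M^{-2/5}.$$

Also, since $H\ge2$,

$$p_w\pi(w)\ge\tfrac12J\nu(w)e^{\alpha Hm-D}\ge\tfrac12JM^{19/20}.$$

Finally, set $\Gamma_h=\exp(\alpha\sum_{e\in h\setminus w}N(e))$ on $\Omega_1$, and $\Gamma_h=1$ elsewhere. Then $1\le\Gamma_h\le Y$, and $\Gamma_h=1$ if $n=1$. Since $d$ vanishes on $h$, (3) gives item 3. ∎

## C Details and Proofs of the Squeezing Phase

Condition on a history in $\Omega_1$. The *reference run* continues from $\tau_1$ with each instance $\mathcal C$ replaced by $\mathcal C\cap\{w\}$. We couple it with the true run so that they agree until a rollout other than $w$ is correct. For the reference run, write

$$u=\pi(w),\qquad z_l=1-\pi(w_{l+1}\mid w_l),\qquad y_l=\frac{z_l}{1-z_l}.$$

Let $x_l$ be the increase since $\tau_1$ in the logit of $(w_l,w_{l+1})$, and put $X=\sum_lx_l$. We have $1\le y_l(\tau_1)\le M$ and

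$$\max_lz_l\le1-u\le\sum_lz_l\le\sum_ly_l\le\frac{1-u}u.$$

A prime denotes the value after one iteration.

### C.1 Growth of the Winner

**Lemma C.1.** In the reference run, $0\le\Delta x_l\le1$, $\Delta X\ge c^-$, and

$$y_le^{-2\Delta x_l}\le y_l'\le y_le^{-\Delta x_l}.\tag{5}$$

Let $\omega(u)=\mathbb E\,g_{\mathrm{Bin}(G-1,u)}\in[1/2,2G]$ and $r=\eta p_w\omega(u)u$. Conditionally on the present policy,

$$\mathbb E\Delta x_l=rz_l,\qquad \mathbb Ey_l'\le y_l-\tfrac12rz_ly_l,\qquad \mathbb E[1/y_l']\le1/y_l+7r.\tag{6}$$

*Proof.* In an active iteration, the correct rollouts are exactly the copies of $w$. If the incorrect rollouts have weights $c_i$, then

$$\Delta\theta=(c^+-c^-)\nabla\log\pi(w)+\sum_{i\text{ incorrect}}c_i\big(\nabla\log\pi(w)-\nabla\log\pi(o^i)\big).\tag{7}$$

Consider the coordinates at $w_l$, and let $\mathbf e_*$ be the unit vector of the edge of $w$. There $\nabla\log\pi(w)=\mathbf e_*-\pi(\cdot\mid w_l)$. The difference in parentheses equals:

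- $0$, if $o^i$ uses that edge;
- $\mathbf e_*-\mathbf e_e$, if $o^i$ departs along $e$;
- $\mathbf e_*-\pi(\cdot\mid w_l)$, if $o^i$ misses $w_l$.

Each of these vectors sums to zero, has $*$-coordinate in $[0,1]$, and has all other coordinates nonpositive. This gives $0\le\Delta x_l\le1$ and (5). Every incorrect rollout departs somewhere, so $\Delta X\ge c^-$.

Now condition on $w\in\mathcal C$ and on the rollouts other than $o^i$, of which $B$ equal $w$. Then $A_i=-A_B^-+g_B\mathbf 1[o^i=w]$. The score has mean zero, so $\mathbb E\Delta\theta=r\nabla\log\pi(w)$. This is the first identity in (6). The other two follow from (5), because $e^{-x}\le1-x/2$ and $e^{2x}\le1+7x$ on $[0,1]$. ∎

Put $\beta=1/(8HG^2)$. Let $\tau$ be the first time from $\tau_1$ onward at which all $y_l\le\beta$.

**Lemma C.2.** We have $\mathbb E[\tau-\tau_1]\le M^{-9/10}T_0$, and

$$\mathbb Ey_l(\tau+j)\le\frac6{\gamma j}\quad(j\ge1),\qquad \mathbb E\frac1{y_l(\tau+j)}\le\gamma\big(M^{-9/10}T_0+11j\big)\quad(j\ge0).\tag{8}$$

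*Proof.* Before $\tau$, some $y_l$ exceeds $\beta$, and then $r\le(2/\beta)\mathbb E\Delta x_l$. By (5), the total growth of $x_l$ over steps that start with $y_l>\beta$ is at most $\log(M/\beta)+1$. Therefore

$$\mathbb E\sum_{\tau_1\le t<\tau}r_t\le\frac{2H}\beta\big(\log(M/\beta)+1\big)=M^{o(1)}.$$

By monotonicity of $u$ and Lemma B.1, both $r_t$ and $\gamma$ are at least $\eta JM^{19/20}/4$. Since $T_0\ge1/(GJ)$, this gives the bound on $\tau-\tau_1$. With (6), it also gives

$$\mathbb E[1/y_l(\tau)]\le M^{o(1)}\le M^{-9/10}\gamma T_0.$$

From $\tau$ onward, $1-u\le1/(8G^2)$. Hence $|\omega(u)-g_{G-1}|\le2G^2(1-u)\le g_{G-1}/2$. It follows that $r\le3\gamma/2$ and $rz_l\ge\gamma y_l/3$, so (6) yields

$$\mathbb Ey_l'\le y_l-\gamma y_l^2/6,\qquad \mathbb E[1/y_l']\le1/y_l+11\gamma.\tag{9}$$

By Jensen's inequality, the first bound makes $1/\mathbb Ey_l(\tau+j)$ grow by at least $\gamma/6$ per step. Summing the second bound completes (8). ∎

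### C.2 The Other CoTs

Let $\sigma$ be the first time at which $X>M^{1/10}$. Up to and including $\sigma$, we have $X\le2M^{1/10}$. For $e\notin w$, let $d_t(e)$ be the total weight of incorrect rollouts through $e$ between $\tau_1$ and $t$. Extend $d_t$ additively to sets of edges.

**Lemma C.3.** For $\tau_1\le t\le\sigma$, uniformly over CoTs $o$, the reference run satisfies

$$\pi_t(o)=(1+o(1))\,e^{-d_t(o\setminus w)}\,\pi_{\tau_1}(o\setminus w)\,\pi_t(o\cap w)\prod_{l\in\mathrm{Dep}(o)}z_l(t),\tag{10}$$

and $\pi_t(\mathcal E\setminus\{w\})\le(1-u_t)/2$. Moreover, with probability at least $1-3M^{-1/4}$:

- $\sigma>T_{\max}$;
- the two runs agree up to $\sigma$;
- $d_\sigma(h\setminus w)\le M^{-1/2}$.

*Proof.* For $e\notin w$, let $\varphi(e)$ be its softmax probability among the edges that leave the same state and are not in $w$. Thus $\varphi(e)=\pi(e)/z_l$ if $e$ leaves $w_l$, and $\varphi(e)=\pi(e)$ otherwise. Put $\mu=M^{-9/10}$. At $\tau_1$, all $\varphi(e)\le\mu/2$.

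In one iteration, $\theta_e$ falls by the weight of the incorrect rollouts through $e$, and changes by a further amount of size at most $\varphi(e)\Delta X$. At a state off $w$, this follows from (2) and $c^-\le\Delta X$. At $w_l$, (7) shows that the further amount is $-cz_l\varphi(e)$, for some $c\ge0$ with $cz_l\le\Delta x_l$.

While all $\varphi\le\mu$, we therefore have $\theta_e(t)-\theta_e(\tau_1)=-d_t(e)+O(\mu X)$. At each state $\sum_ed_t(e)\le X$, so $\sum_e\varphi_{\tau_1}(e)e^{-d_t(e)}\in[1-\mu X,1]$. Hence

$$\varphi_t(e)=\varphi_{\tau_1}(e)\exp\big(-d_t(e)+O(M^{-4/5})\big).$$

By induction, $\varphi\le\mu$ holds up to $\sigma$. Multiplying along $o$ and using $z_l(\tau_1)\ge1-M^{-2/5}$ proves (10).

A path that departs from $w$ must rejoin it in order to end at $a^*$. Given a departure, this has probability at most $H\mu\le1/2$. This proves the bound on $\mathcal E\setminus\{w\}$.

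**Agreement.** By (10) and monotonicity along $w$, every $o\ne w$ satisfies

$$\frac{\pi_t(o)}{u_t}\le2(1-u_t)\frac{\pi_{\tau_1}(o)}{u_{\tau_1}}.$$

By Lemma B.1 and (6), the probability that a given iteration has a correct rollout other than $w$ is at most

$$8GM^{-2/5}p_wu(1-u)\le\frac{16G}\eta M^{-2/5}\,\mathbb E\Delta X.$$

Summing up to $\sigma$ bounds the probability of disagreement by $(32G/\eta)M^{-3/10}\le M^{-1/4}$.

**The edges of $h$.** Condition on an iteration being active and on which of its rollouts are incorrect. Each incorrect rollout has law $\pi(\cdot\mid o\ne w)$, so it uses a given $e\notin w$ with probability at most $\mu$. The total weight of incorrect rollouts is at most $X$. Thus $\mathbb Ed_\sigma(h\setminus w)\le2HM^{-4/5}$. By Markov's inequality, $d_\sigma(h\setminus w)>M^{-1/2}$ has probability at most $M^{-1/4}$.

**The horizon.** By (6), $\mathbb E[1/y_l(\tau_1+j)]\le1+14Gj$. If $\sigma\le\tau_1+j$, then (5) gives $1/y_l(\tau_1+j)\ge e^{M^{1/10}/H}/M$ for some $l$. For $j=\lceil T_{\max}\rceil$, this has probability at most

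$$HM(1+14Gj)e^{-M^{1/10}/H}\le1/M.\qquad∎$$

### C.3 Proof of Theorem 3.1

The exceptional events of Lemmas B.1 and C.3 have total probability at most $\rho(1-e^{-\alpha})^{-n}+o(M^{-1/25})$. Outside them, the true run equals the reference run up to $T_{\max}$. Further errors of size $o(M^{-1/25})$ are absorbed in $\delta_M$. Lemmas B.1 and C.2 give $\mathbb E[\tau;\Omega_1]\le3nT_0$, so

$$\Pr(\Omega_1,\ \tau>\lambda T_0/2)\le6n/\lambda.\tag{11}$$

**Item 1.** Take $j=\lceil\lambda H/(\gamma\epsilon)\rceil$. By (8), $\sum_ly_l(\tau+j)\le\epsilon$ except with probability $6/\lambda$. For large $M$ we have $T_0\ge2$, so outside the event in (11), $\tau+j\le\lambda T(\epsilon)$. The claim follows from monotonicity of the $y_l$.

**Item 2.** Put $T_1=H/(\gamma\epsilon)$. By Lemma B.1, the claim holds at all times $t\le\tau_1$. If $T_1\le T_0$, these times cover the required range except with probability $24/\lambda$.

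If $T_1>T_0$, put $j=\lfloor2T_1/\lambda\rfloor$. Suppose that $\pi_t(\mathcal E)\ge1-\epsilon$ for some $\tau_1\le t\le\min\{j,T_{\max}\}$. Lemma C.3 gives $1-u_t\le2\epsilon$, and so $\sum_ly_l(t)\le4\epsilon$. By monotonicity and Cauchy–Schwarz,

$$\sum_l\frac1{y_l(\tau+j)}\ge\frac{H^2}{4\epsilon}.$$

By (8), this has probability at most $4M^{-9/10}+88/\lambda$.

**Unlimited horizon.** Assume $n=1$ and $G^2\bar p=o(p_w)$, where $\bar p=\max_{h\in\mathcal H}p_h$. Start one true step and one reference step from the same policy, with all $y_l\le\beta$, using the same samples. Given the rollouts, the two steps differ with probability at most $G\bar p$.

Let $I_l$ indicate that some rollout departs at $w_l$, so $\mathbb EI_l\le Gz_l$. By (2), either step changes each logit at $w_l$ by at most $2\eta\min\{1,z_l+I_l\}$. Hence $|(y_l'/y_l)^{\pm1}-1|=O(\eta(z_l+I_l))$. The means of $(y_l'/y_l)^{\pm1}$ under the two steps differ by $O(\eta G^2\bar p\,y_l)=o(\gamma y_l)$. By (9), the true run therefore satisfies

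$$\mathbb Ey_l'\le y_l-\gamma y_l^2/7,\qquad \mathbb E[1/y_l']\le1/y_l+12\gamma\tag{12}$$

whenever all $y_l\le\beta$.

By Definition 2.1, $T_0$ and $1/\gamma$ are at most $\exp(M^{o(1)})$. So (8) and (11) show that, except with probability $O(1/M)$, we have $\tau\le T_{\max}/2$ and $\sum_ly_l(\lfloor T_{\max}\rfloor)\le1/M$. Apply (12) and the maximal inequality for nonnegative supermartingales from time $\lfloor T_{\max}\rfloor$. The probability that some $y_l$ later exceeds $\beta$ is at most $1/(M\beta)$. Up to these errors, the true run stays in the region $\{\max_ly_l\le\beta\}$ at all times from $\tau$ onward.

We can now repeat the two arguments above, with maximal inequalities in place of monotonicity.

For item 1, set $\sum_ly_l$ to zero once the run leaves the region. By (12), this is a nonnegative supermartingale with mean at most $7H/(\gamma j)$ at time $\tau+j$. For the same $j$ as before, it ever exceeds $\epsilon$ from then on with probability at most $7/\lambda$.

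For item 2, stop $\sum_l1/y_l(t)$ when the run leaves the region, and add $12H\gamma(\tau+j-t)$. This is a nonnegative supermartingale on $[\tau,\tau+j]$. It reaches $H^2/(4\epsilon)$ with probability at most $4M^{-9/10}+96/\lambda$. Times between $\tau_1$ and $\tau$ reduce to $t=\tau$ by monotonicity. ∎

### C.4 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* By (11), we may assume $\tau\le t/2$. Combining (10), Lemma B.1(3) and the bound on $d_\sigma(h\setminus w)$ gives

$$\frac{\pi_t(h)}{\Gamma_hP(h\setminus w)}=(1+o(1))\prod_{l\le H:\,h_l=w_l}(1-z_l(t))\prod_{l\in\mathrm{Dep}(h)}y_l(t).$$

The first product lies in $[u_t,1]\subseteq[7/8,1]$. In the reference run,

$$y_l(\tau+t)\le y_l(t)\le y_l(\tau+\lceil t/2\rceil).$$

By (8) and Markov's inequality, except with probability $24/\lambda$, the average of $y_l(t)$ over $\mathrm{Dep}(h)$ is at most $\lambda/(\gamma t)$, and the average of $1/y_l(t)$ is at most $\lambda\gamma t$. Apply the arithmetic–geometric mean inequality to both averages. ∎

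*Proof of Corollary 3.4.* An instance is solved in $K$ attempts only if $w$ is correct or some attempt differs from $w$. This has probability at most $p_w+K\epsilon$.

After $j$ draws of $o$ and no others, the urn draws $o$ again with probability at least $\nu(o)/(\nu(o)+e^{-\alpha j})$. If its first $m$ draws are all $o$ and the coupling succeeds, then $w=o$. ∎

## D Details and Proofs of the Exact-Gradient Example

Notation in this appendix is local.

**Construction.** Let $\ell=110$. A *double branch* consists of two parallel chains of $\ell+1$ new states each. There are two easy families, with two CoTs in each:

$$q\to s\to c_1\to\dots\to c_\ell\to x\to f\to(\text{double branch})\to a^*,$$

$$q\to f'\to(\text{double branch})\to c_1'\to\dots\to c_\ell'\to x'\to s'\to a^*.$$

The hard CoT is

$$h:\quad q\dashrightarrow v\to c_1\to\dots\to c_\ell\to x\dashrightarrow c_1'\to\dots\to c_\ell'\to x'\dashrightarrow v'\to a^*.$$

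All five paths have $2\ell+5=225$ edges, and each shared state occurs in the same layer on all paths through it. Solid edges have probability $1/M$, and the three dashed edges have probability $M^{-3}$.

At each state, the remaining mass is split equally among $M'$ dead ends. These continue with uniform $M'$-way transitions and never reach $a^*$. The proof works for any $M'\ge M$. Taking $M'=M^3$ makes the dead-end edges sparse, so that $q$ has only four high-probability traces in total.

Only the five displayed CoTs are valid. Other edges can be assigned to other tasks, which do not affect finetuning. Each easy CoT has $p_o=p:=1/(4+M^{-6})$, and $p_h=M^{-6}p$.

*Proof of Theorem 4.1.* **Step 1: symmetry.** Exchanging the two chains of a double branch preserves the objective and the initial logits. So does exchanging the logits of the two families by

$$s\leftrightarrow s',\quad c_i\leftrightarrow c_i',\quad x\leftrightarrow x',\quad f\leftrightarrow f',$$

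together with their branches and their edges from $q$. Gradient ascent commutes with these permutations of coordinates. The four easy CoTs therefore have equal probability at all times.

Put $a_t=\eta p\,\pi_t(o)$ for any easy $o$, and $b_t=\eta p_h\pi_t(h)$. Both are at most one, and

$$\Delta\theta=a_t\sum_{o\in\mathcal E}\nabla\log\pi(o)+b_t\nabla\log\pi(h).$$

Let $A_t=\sum_{i<t}a_i$, $B_t=\sum_{i<t}b_i$ and $A_*=(\log M+1)/2$. We prove by induction that $A_t\le A_*+2$. Assume this up to the current time.

**Step 2: edge bounds.** Write $U=\pi(e)/(1-\pi(e))$ for the odds of an edge. For $c\ge0$,

$$\Delta\log U\ge\frac c{1+U}\quad\Longrightarrow\quad\Delta(U+\log U)\ge c,\tag{13}$$

because $\Delta U\ge U\Delta\log U$.

At a branch state, the displayed edge lies on one valid CoT. By (2), $\Delta\log U\le(1+1/M')a_t\le1.1a_t$. Its probability is thus at most $e^{1.1A_t}/(M-1)\le M^{-0.4}$.

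At a trunk state $c_i$ or $c_i'$, the displayed edge satisfies (13) with $c=2a_t+b_t$. Its probability never decreases, and it is at least $1/2$ once $A_t\ge A_*$. The displayed edges leaving $v$ and $v'$ satisfy (13) with $c=b_t$, so their probabilities never decrease either.

For any edge of $h$, the easy terms change its log-odds by at most $8a_t$. Hence $\widetilde U=Ue^{8A_t}$ satisfies (13) with $c=b_t$. It follows that

$$\widetilde U\ge M^{-3},\qquad 2\widetilde U\ge B_t-3\log M.$$

Since $e^{8A_t}\le e^{20}M^4$, every edge of $h$ satisfies

$$\pi_t(e)\ge M^{-8},\qquad 1-\pi_t(e)\le\frac{M^5}{1+B_t}.\tag{14}$$

The second bound is trivial if $B_t\le6\log M+2$. Otherwise it follows from $\widetilde U\ge(1+B_t)/4$.

**Step 3: closing the induction.** Suppose $A_t\ge A_*$. An easy CoT has more than $\ell$ branch edges. It also declines a dashed edge twice, at $q$ and at $x$ or $x'$. By Step 2,

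$$\pi_t(o)\le\frac{M^{-0.4\ell+10}}{(1+B_t)^2}=\frac{M^{-34}}{(1+B_t)^2},\qquad \pi_t(h)\ge4^{-\ell}M^{-26}.$$

Since $p/p_h=M^6$, for large $M$ we obtain

$$a_t\le\frac{b_t}{M(1+B_t)^2}\le\frac2M\left(\frac1{1+B_t}-\frac1{1+B_{t+1}}\right).$$

When $A_t$ first reaches $A_*$, it is at most $A_*+1$. Its later increments sum to at most $2/M$. This closes the induction.

**Step 4: convergence.** At all times, the $222$ solid edges of $h$ have probability at least $1/M$, and the three dashed edges have probability at least $M^{-8}$. Thus $\pi_t(h)\ge M^{-246}$. Since $p_h\ge M^{-7}$, we get $B_t\ge\eta tM^{-253}$. By (14),

$$1-\pi_t(h)\le\frac{225M^5}{1+B_t}\le\frac{M^{260}}{\eta t}.\qquad∎$$
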